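# Repeated Submodular Reassignment Is EXPTIME-Complete with Three Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the submodular reassignment problem of Kakimura, Kamiyama, Kobayashi and Okamoto, workers are split between two tasks, one of $k$ scenarios is drawn, and as few workers as possible are moved to make the split optimal for that scenario. A best initial split can be found in polynomial time. We show that this result cannot be extended to the case in which the same random experiment is repeated independently on $T$ days, although the objective remains submodular. With three equally likely scenarios, deciding whether an optimal initial split puts a given worker on the first task is PSPACE-complete for $T$ in unary and EXPTIME-complete for $T$ in binary. It is also EXPTIME-complete for an infinite horizon with any fixed rational discount factor in $(0,1)$. In the last two cases, exact polynomial-time algorithms are ruled out unconditionally. The hard scenarios are cut functions of disjoint unions of unit-capacity paths. The number three is best possible, since two equally likely scenarios can be handled in polynomial time for every horizon.

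**Keywords and phrases** Submodular function, Stochastic optimization, Minimum cut, Markov decision process, EXPTIME-completeness

## 1 Introduction

Let $U$ be a set of $n$ workers, let $f_1,\dots,f_k\colon 2^U\to\mathbb R$ be submodular, and write $\mathcal L_i=\arg\min f_i$. Fix a rational discount factor $\gamma\in(0,1]$, where $\gamma=1$ means no discounting. Define $V_0=0$ and

$$V_t(X)=\frac1k\sum_{i=1}^k\ \min_{Y\in\mathcal L_i}\bigl(|X\triangle Y|+\gamma V_{t-1}(Y)\bigr)\qquad(X\subseteq U).\tag{1}$$

If $\gamma<1$, the recursion is a contraction, and we set $V_\infty=\lim_t V_t$. The *repeated submodular reassignment problem* with horizon $T$ is to find a minimizer of $V_T$. Its *decision version* asks whether some minimizer contains a given worker $w$. In all complexity statements, the $f_i$ are given as cut functions of networks.

The case $T=1$ is the submodular reassignment problem of Kakimura, Kamiyama, Kobayashi and Okamoto [8].

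### 1.1 Motivation

A set $X$ lists the workers on the first of two tasks, and $\mathcal L_i$ is the family of optimal assignments in scenario $i$. Every morning a scenario is drawn uniformly and independently, and we must move to an assignment that is optimal for it. Then $V_T(X)$ is the least expected (discounted) number of moves over $T$ days, starting from $X$.

Kakimura et al. solve the one-day problem in two ways: by submodular function minimization and by a maximum flow. Both structures survive repetition. The function $V_T$ is submodular, and minimizing it is a minimum cut problem on the tree of scenario sequences. That tree is exponentially large, but it branches in the same way everywhere. One might therefore expect a polynomial-time algorithm, at least for a constant number of scenarios.

### 1.2 Contributions

We prove that no such algorithm exists. For every fixed rational $\gamma\in(0,1]$ and $k=3$, the decision version has the following complexity (Theorem 5.1).

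- It is PSPACE-complete when $T$ is written in unary.
- It is EXPTIME-complete when $T$ is written in binary, and also when $T=\infty$ and $\gamma<1$.
- It cannot be solved in $2^{o(T)}n^{O(1)}$ time unless the Exponential Time Hypothesis fails.

These bounds are tight in two respects (Proposition 2.2). The case $k\le2$ is polynomial for every horizon, and for $k=3$ the maximum flow method takes $2^{O(T)}$ times polynomial time.

Our instances use only two modelling devices from [8]: binary synergy, and tying a worker to a task. Every move has unit cost. The results concern exact optimality, and we comment on approximation in Section 6.

The obstacle to a hardness proof is that the model offers little to compute with. Nothing can force two workers apart except fixing them, the costs are symmetric in time, and the scenarios arrive in random order. We view the three scenarios as a cycle, so that each change of scenario is a fair coin toss between two directions. Suitable biases then make information flow one way, and every optimal policy is forced to run a circuit. Meanwhile, marginal values pass backward in time and evaluate the game tree described by that circuit.

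### 1.3 Background and Literature

Two variants of the one-day problem are shown to be NP-hard in [8]: the variant with three tasks and the min-max variant. Kakimura and Schlotter [9] sharpened the latter result, proving that it is polynomial for $k\le2$ and NP-hard for $k\ge3$. We keep the two tasks and the expected cost, for which the one-day problem is polynomial for all $k$.

When the sequence of scenarios is known in advance, the problem is a multistage minimum cut problem. Bampis, Escoffier and Kononov [2] solve it in polynomial time by joining one copy of the graph per day. Our algorithm for general $T$ simply combines their network with that of [8].

Hardness beyond NP is known for other models of stochastic control. Dyer and Stougie [4] proved PSPACE-hardness for multistage stochastic programs whose distributions depend on earlier decisions. Papadimitriou and Tsitsiklis [12] proved EXPTIME-completeness for the control of queueing networks. Balaji et al. [1] proved it for explicitly given Markov decision processes with a binary horizon. Like them, we ask about an optimal first action. These results do not address submodular value functions.

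We borrow several ideas. Dual-rail monotone circuits go back to Goldschlager [5], and evaluating monotone circuits by flows to Goldschlager, Shaw and Staples [6]. Using unequal weights to direct a computation along symmetric connections is familiar from Hopfield networks; see Orponen [10].

## 2 Preliminaries

We write $[P]$ for the indicator of a statement $P$. Functions on elements, or on pairs of elements, are extended to sets by summation. Throughout,

$$\lambda=\frac\gamma3\le\frac13,\qquad \rho=\frac{\lambda}{1-\lambda}\le\frac12 .$$

Constants in $O(\cdot)$ may depend on $\gamma$.

### 2.1 Team Scenarios

A *team scenario* is a partition of $U$ into teams, two of which are named $0$ and $1$. Its optimal assignments are the unions of teams that include team $1$ and exclude team $0$.

To realize it by a cut function, join the members of each team by a path of unit-capacity edges. Append the source to the path of team $1$ and the sink to the path of team $0$. The cuts of capacity zero are exactly the optimal assignments.

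### 2.2 Upper Bounds

▶ **Lemma 2.1.** *Each $V_t$ is submodular. If $X\in\mathcal L_i$, then the $i$-th minimum in (1) is attained at $Y=X$.*

**Proof.** By [8, inequality (12)], all sets $X,X',Y,Y'$ satisfy

$$|X\triangle Y|+|X'\triangle Y'|\ge|(X\cup X')\triangle(Y\cup Y')|+|(X\cap X')\triangle(Y\cap Y')|.$$

Since $\mathcal L_i$ is closed under union and intersection, submodularity follows by induction on $t$.

Each $V_t$ is an average of minima of functions that are 1-Lipschitz in the Hamming distance, so it is 1-Lipschitz. Hence $|X\triangle Y|+\gamma V_{t-1}(Y)\ge\gamma V_{t-1}(X)$ for every $Y$. ◀

▶ **Proposition 2.2.**

1. *If $k\le2$, then $\arg\min V_T=\arg\min V_1$ for every $T\ge1$. Hence the problem and its decision version are solvable in polynomial time.*
2. *For finite $T$, both are solvable in $k^{O(T)}$ times polynomial time.*
3. *The decision version is in PSPACE for unary $T$. It is in EXPTIME for binary $T$, and for $T=\infty$ with $\gamma<1$.*

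**Proof.** (1) The case $k=1$ is immediate. For $k=2$, let $\delta$ be the Hamming distance between $\mathcal L_1$ and $\mathcal L_2$, so that $\min V_1=\delta/2$. Each change of scenario costs at least $\delta$, and therefore

$$V_T(X)\ge V_1(X)+\frac\delta2\sum_{t=2}^T\gamma^{t-1}.$$

If $X$ minimizes $V_1$, members of $\mathcal L_1$ and $\mathcal L_2$ nearest to $X$ are at distance $\delta$ from each other. Using only these two sets gives equality. The case $T=1$ is a minimum cut problem [8].

(2) We may assume $k\ge2$. Take a copy of $U$ for each scenario sequence of length at most $T$. If the sequence ends in $i$, restrict its copy to $\mathcal L_i$ by arcs of infinite capacity, as in [8, Lemma 3.2]. Join each worker at depth $t\ge1$ to the same worker in the parent copy by an edge of capacity $\gamma^{t-1}k^{-t}$. Finite cuts correspond to policies together with an initial set, and the capacity is the expected cost. The maximal minimum cut answers the decision version.

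(3) The values of $V_t$ have $O(t\log(2k)+\log n)$ bits. Depth-first evaluation of (1) gives the first claim, and tabulating it gives the second. For $T=\infty$ we have a discounted Markov decision process of exponential size, which is solvable by linear programming [11]. ◀

### 2.3 Succinct Games

Our circuits consist of AND, OR and NOT gates. Fan-in and fan-out are at most two, where inputs also obey the fan-out bound and being an output counts toward it.

A *game* consists of a circuit, a start position $p^0\in\{0,1\}^d$, and a height $h$ written in binary. The circuit maps each position $p$ to two successors $\mathrm{succ}_0(p)$, $\mathrm{succ}_1(p)$ and a label in $\{\vee,\wedge,\text{true},\text{false}\}$. Positions reached from $p^0$ in fewer than $h$ moves must be labelled $\vee$ or $\wedge$. Those reached in exactly $h$ moves must be labelled true or false. The *value* of the game is the value of the resulting Boolean formula.

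▶ **Lemma 2.3.**

1. *Computing the value of a game is EXPTIME-hard.*
2. *A quantified 3-CNF formula with $\nu$ variables can be turned in polynomial time into a game with the same value, height $O(\nu)$, and a circuit of depth $O(1)$ and size $\nu^{O(1)}$.*

**Proof.** (1) Every language in EXPTIME is decided by an alternating polynomial-space machine [3]. We may assume that it branches in two and halts within $h$ steps, where $h$ is exponential. A position consists of a configuration and a step counter. Halting configurations repeat until the counter reaches $h$.

(2) After duplicate clauses are removed, the matrix has a layered circuit of size $\nu^{O(1)}$ and depth $\delta=O(\log\nu)$. A position consists of a register of $\nu$ bits, one bit per gate of this circuit, and a list of $\nu+\delta+1$ symbols. Initially the list holds the quantifiers (written as $\vee$ and $\wedge$), then $\delta$ copies of $\vee$, then a stop symbol.

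A move shifts the chosen bit into the register, recomputes each gate bit from the old values of its inputs, and rotates the list by one place. The label is the first symbol of the list, or the output gate's bit if that symbol is the stop symbol.

After $h=\nu+\delta$ moves, the output bit is the value of the matrix on the first $\nu$ chosen bits. Each new bit depends on $O(1)$ old bits, and each old bit is used $O(1)$ times. The depth is therefore constant. ◀

## 3 Simulating Threshold Nets by Three Scenarios

### 3.1 A Coin-Tossing Process

Let $N$ be a finite set of *nodes*, let $W\colon N\times N\to\mathbb Z_{\ge0}$, and let $b^+,b^-\colon N\to\mathbb Q$. Put

$$W^+(S,S')=W(S,S'),\qquad W^-(S,S')=W(S',S),\qquad \eta=\frac{b^++b^-}{1+2\rho}.$$

Define functions on $2^N$ by $G_0(S)=-\rho\,\eta(S)$ and

$$G_{t+1}(S)=\lambda G_t(S)+\lambda\sum_{\sigma\in\{+,-\}}\ \max_{S'\subseteq N}\bigl(W^\sigma(S,S')+b^\sigma(S')+G_t(S')\bigr).\tag{2}$$

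With indices in $\mathbb Z_3$, let

$$F_T(S_0,S_1,S_2)=\sum_{i}\Bigl(\tfrac12W(S_i,S_{i+1})+\tfrac12(b^++b^-)(S_i)+G_{T-1}(S_i)\Bigr).$$

If $\gamma<1$, then (2) is a contraction, and $G_\infty$ and $F_\infty$ are defined as limits.

▶ **Lemma 3.1.** *Given $q\in N$, we can construct three team scenarios and a worker $w$ such that the following holds for every horizon $T\ge1$. If $q\in S_0$ for all maximizers of $F_T$, then all minimizers of $V_T$ contain $w$. If $q\notin S_0$ for all maximizers, then no minimizer contains $w$.*

*The construction takes time polynomial in $|N|$, in the largest absolute value of the data, and in their common denominator.*

**Proof.** Let $\alpha=b^--\rho\eta$ and $\beta=b^+-\rho\eta$, so that $\alpha+\beta=\eta$. Let $M$ be the least common denominator of the values of $\alpha$ and $\beta$, and put

$$R(S,S')=W(S,S')+\alpha(S)+\beta(S').$$

We form a multiset $E$ of ordered pairs from $N\cup\{0,1\}$, with multiplicities $\mu$. For $u,v\in N$, set $\mu(u,v)=MW(u,v)$. For each $v\in N$, choose the least positive multiplicities with

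$$\mu(v,1)-\mu(v,0)=M\bigl(2\alpha(v)+W(v,N)\bigr),\qquad \mu(1,v)-\mu(0,v)=M\bigl(2\beta(v)+W(N,v)\bigr).$$

Let $\chi_S$ be the indicator of $S\cup\{1\}$. Since $|a-a'|=a+a'-2aa'$ for bits $a,a'$, we get

$$\sum_{(u,v)\in E}|\chi_S(u)-\chi_{S'}(v)|=\text{const}-2MR(S,S').\tag{3}$$

The set of workers is $U=E\times\mathbb Z_3\times\{0,1\}$. For $e=(u,v)$, the worker $(e,i,\varepsilon)$ belongs to team $u$ in scenario $i$, to team $v$ in scenario $i+1$, and to team $\varepsilon$ in scenario $i+2$. Let $\Phi_i(S)$ be the union of the teams of scenario $i$ named in $S\cup\{1\}$. Then $\mathcal L_i=\{\Phi_i(S)\mid S\subseteq N\}$.

Compare $\Phi_i(S)$ with $\Phi_{i+1}(S')$. The workers with middle coordinate $i$ contribute twice the sum in (3). For $j\ne i$, the workers $(e,j,0)$ and $(e,j,1)$ are teammates in one of the two scenarios and are fixed to opposite tasks in the other. Exactly one of them moves, whatever $S$ and $S'$ are. Thus

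$$|\Phi_i(S)\triangle\Phi_{i+1}(S')|=\text{const}-4MR(S,S').\tag{4}$$

We claim that, with a constant independent of $i$ and $S$,

$$\gamma V_t(\Phi_i(S))=\text{const}-4M\bigl(G_t(S)+\rho\eta(S)\bigr).\tag{5}$$

This holds for $t=0$. For the inductive step, expand $\gamma V_{t+1}(\Phi_i(S))$ by (1), drop constants, and divide by $-4M$. By Lemma 2.1, scenario $i$ contributes $\lambda(G_t(S)+\rho\eta(S))$. By (4), scenarios $i+1$ and $i-1$ contribute $\lambda$ times the maxima over $S'$ of

$$\alpha(S)+W^+(S,S')+b^+(S')+G_t(S')\quad\text{and}\quad\beta(S)+W^-(S,S')+b^-(S')+G_t(S'),$$

respectively. The total is $G_{t+1}(S)+\lambda(1+\rho)\eta(S)$, and $\lambda(1+\rho)=\rho$. This proves (5). For $\gamma<1$ it extends to $t=\infty$ by taking limits.

Minimizing $V_T$ amounts to minimizing $\sum_i(|X\triangle Y_i|+\gamma V_{T-1}(Y_i))$ jointly over $X$ and $Y_i=\Phi_i(S_i)$. For fixed $Y_0,Y_1,Y_2$, the unique best $X$ is their majority, and it satisfies

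$$\sum_i|X\triangle Y_i|=\frac12\sum_i|Y_i\triangle Y_{i+1}|.$$

By (4), (5) and $(\frac12+\rho)\eta=\frac12(b^++b^-)$, the remaining objective is $\text{const}-4MF_T(S_0,S_1,S_2)$.

Finally, take $w=(e,0,0)$ for a copy $e$ of the pair $(q,1)$. This worker is always in $Y_1$ and never in $Y_2$. It is therefore in the majority if and only if $q\in S_0$. ◀

### 3.2 Signed Threshold Nets

A *net* consists of the following data.

- A set of nodes $N=N_+\sqcup N_-$.
- Weights $m\colon N\times N\to\mathbb Z_{\ge0}$, with $m(u,v)=m(v,u)$ whenever $u$ and $v$ have different signs.
- Two *special* nodes $g,q\in N_-$ with $m(N,g)=m(N,q)=0$.
- A rational threshold $\theta(v)$ for every other node. These nodes are called *ordinary*.

Weights between nodes of the same sign need not be symmetric. Write $\mathrm{out}(v)=m(v,N)$. Let $B\ge10$ be the least integer bounding $m(N,N)$ and all $|\theta(v)|$.

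We turn a net into data for (2). Set

$$W(u,v)=\begin{cases}m(u,v)&\text{if }v\in N_+,\\ m(v,u)&\text{if }u\in N_-,\\0&\text{otherwise.}\end{cases}$$

The first two cases agree where they overlap. We have $W(N,N)\le B$, and

$$W^\sigma(S,S')=m(S,S')\quad\text{whenever }S'\subseteq N_\sigma.\tag{6}$$

Set $b^\sigma(v)=-10B$ for $v\notin N_\sigma$, and $b^\sigma(v)=-\theta(v)$ for ordinary $v\in N_\sigma$. For the special nodes, set $b^-(g)=30B$ and $b^-(q)=10B-4\rho$.

A maximizer $S'$ of the $\sigma$-term in (2) is called a *$\sigma$-reply* to $S$ at time $t$. Write

$$\partial_vG_t(S)=G_t(S\cup\{v\})-G_t(S\setminus\{v\}),\qquad t_0=\lceil\log_3(5B)\rceil.$$

▶ **Lemma 3.2.** *Let $t\ge t_0$. Then $-1\le\partial_vG_t(S)\le\frac12\mathrm{out}(v)+1$ for all $v$ and $S$. Moreover, every $\sigma$-reply $S'$ to $S$ at time $t$ has the following properties.*

1. *We have $S'\subseteq N_\sigma$, and $g,q\in S'$ if $\sigma=-$.*
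2. *An ordinary node $v\in N_\sigma$ is in $S'$ if $m(S,v)>\theta(v)+1$.*
3. *An ordinary node $v\in N_\sigma$ is not in $S'$ if $m(S,v)+\frac12\mathrm{out}(v)<\theta(v)-1$.*

**Proof.** Since $\rho/(1+2\rho)\le\frac14$, we have $\partial_vG_0=-\rho\eta(v)\in[-5B,3B]$. Adding $v$ to $S$ raises each maximum in (2) by an amount in $[0,B]$. As $\sum_{j\ge1}\lambda^j=\rho$, it follows that $\partial_vG_t\in[-5B,4B]$ for all $t\ge0$.

Including a node outside $N_\sigma$ in a $\sigma$-reply therefore gains at most $B-10B+4B<0$. Including a special node in a $(-)$-reply gains at least $10B-2-5B>0$. This proves (1), for all $t\ge0$.

By (1) and (6), adding $v$ to $S$ raises the $\sigma$-term by an amount in $[0,m(v,N_\sigma)]$. Hence

$$0\le\partial_vG_t(S)-\lambda^t\,\partial_vG_0(S)\le\rho\cdot\mathrm{out}(v).$$

For $t\ge t_0$ we have $|\lambda^t\partial_vG_0|\le1$, which gives the stated bounds. Including an ordinary $v\in N_\sigma$ in $S'$ gains $m(S,v)-\theta(v)+\partial_vG_t(S')$, so (2) and (3) follow. ◀

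The factor $\frac12$ is what permits long computations without discounting. A node can obey its input even when its outgoing weight is almost twice as large, so a weakened signal can be amplified again.

Put $Q_t=\partial_qG_t(\{g\})$.

▶ **Lemma 3.3.** *Let $T>t_0$. If $Q_{T-1}>2\rho$, then $q\in S_0$ for all maximizers of $F_T$. If $Q_{T-1}<2\rho$, then $q\notin S_0$ for all maximizers.*

**Proof.** Adding an ordinary node to $S_i$ changes $F_T$ by at most $B-\frac92B+\frac12B+1<0$. Adding $g$ changes it by at least $10B-1>0$. Thus each $S_i$ in a maximizer is $\{g\}$ or $\{g,q\}$. Since $W$ vanishes on pairs of special nodes, adding $q$ then changes $F_T$ by exactly $Q_{T-1}-2\rho$. ◀

## 4 Simulating Games by Threshold Nets

Fix a game of height $h$ whose circuit has size $Z$ and depth $D\ge1$. We build a net in which, for large $t$, the sign of $Q_t-2\rho$ gives the value of the game.

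### 4.1 A Numerical Form of the Game

A *state* is a pair $x=(p,\text{mode})$, where $p$ is a position and the mode is play, pos, neg or null. The start state is $x^0=(p^0,\text{play})$.

Each state has a payoff $\pi(x)\in\{-1,0,1\}$ and five successors $x_1,\dots,x_5$. The position of $x_1,x_3,x_5$ is $\mathrm{succ}_0(p)$, and that of $x_2,x_4$ is $\mathrm{succ}_1(p)$. Payoffs and modes are as follows.

| Mode of $x$ | Label of $p$ | $\pi(x)$ | Modes of $x_1,\dots,x_5$ |
|---|---|---|---|
| play | $\vee$ | $0$ | play, play, null, null, neg |
| play | $\wedge$ | $0$ | null, null, play, play, pos |
| play | true or false | $1$ if true, $-1$ if false | all null |
| pos or neg | $\vee$ or $\wedge$ | $0$ | null, null, null, null, the mode of $x$ |
| pos or neg | true or false | $1$ if pos, $-1$ if neg | all null |
| null | any | $0$ | all null |

These data are computed by a circuit of depth $D+O(1)$.

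We next make this circuit monotone. Let $I$ consist of an index $0$ and two indices for each bit of a state. The set $\mathrm{code}(x)\subseteq I$ contains $0$ and, for each bit, the index that represents its value. Apply De Morgan's laws and subdivide wires by single-input OR gates. This gives an integer $D'=O(D)$ and a layered monotone circuit of polynomial size. It has inputs $I$ in layer $0$, no constant gates, and fan-in and fan-out at most two. We arrange the following on input $\mathrm{code}(x)$.

- A *clock path* of single-input gates runs from input $0$ to layer $D'+8$.
- Two *payoff gates* in layer $D'$ have values $[\pi(x)\ge0]$ and $[\pi(x)=1]$. Their sum is $1+\pi(x)$.
- For $1\le j\le5$ and $i\in I$, a gate $o_{j,i}$ of fan-out zero in layer $D'+j$ has value $[i\in\mathrm{code}(x_j)]$. The gates $o_{j,0}$ branch off the clock path.

Put

$$r_*=2D'+4,\qquad r_j=2(D'+j)+8\quad(1\le j\le5),\qquad L=r_5.$$

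Let $\tau_1(a)=\tau_2(a)=\max(a,0)$, let $\tau_3(a)=\tau_4(a)=\min(a,0)$, and let $\tau_5(a)=a$. Consider the equations

$$\varphi(x)=\rho^{r_*}\pi(x)+\sum_{j=1}^5\rho^{r_j+1}\tau_j(\varphi(x_j)).\tag{7}$$

Both $\rho^{r_*}$ and $\sum_j\rho^{r_j+1}$ are at most $\frac12$. By contraction, (7) has a unique solution, and $|\varphi|\le1$.

▶ **Lemma 4.1.** *We have $|\varphi(x^0)|\ge\rho^{(L+1)(h+1)}$, and $\varphi(x^0)>0$ if and only if the game has value true.*

**Proof.** Null states have payoff zero and null successors, so $\varphi$ vanishes on them. Let $A_e=\rho^{r_*+(L+1)e}$, and let $p$ be reached after $h-e$ moves. We show by induction on $e$ that

- $\varphi(p,\text{pos})=A_e$ and $\varphi(p,\text{neg})=-A_e$;
- $\varphi(p,\text{play})\ge A_e$ if $p$ evaluates to true, and $\varphi(p,\text{play})\le-A_e$ otherwise.

The case $e=0$ and the first item follow directly from (7). Suppose that $p$ is labelled $\vee$. The fifth successor contributes $-A_e$. If both children of $p$ are false, nothing else contributes. Otherwise, a true child contributes at least $2A_e$, because $\rho^{r_j+1}\ge2\rho^{L+1}$ for $j\le4$, and the other child contributes a non-negative amount. The case $\wedge$ is symmetric. The lemma follows with $e=h$. ◀

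### 4.2 Control Nodes

Adding a *wire* $u\to v$ of weight $a$ means setting $m(u,v)=a$. If $u$ and $v$ have different signs, we also set the *reverse weight* $m(v,u)=a$, which does not count as a wire. All unspecified weights are zero. In this subsection, weights and thresholds are given in units of $\Lambda=2000$.

The *control nodes* are of two kinds.

First, each gate or input of the monotone circuit has a *gate node* and a *repeater*, both in $N_+$. A wire of weight $3$ goes from the gate node to its repeater. A wire of weight $2$ goes from the repeater to the gate node of each gate that reads it.

Second, each $i\in I$ has a *return path*

$$y_i^1\xrightarrow{3}y_i^2\xrightarrow{5}y_i^3\xrightarrow{9}y_i^4\xrightarrow{16}y_i^5\xrightarrow{10}y_i^6\xrightarrow{3}y_i^7\xrightarrow{2}(\text{gate node of input }i).$$

Here $y_i^6\in N_-$, and the other nodes are in $N_+$. The repeaters of $o_{1,i},\dots,o_{5,i}$ each have a wire of weight $2$ to $y_i^1$. If $i\in\mathrm{code}(x^0)$, there is also a wire $g\to y_i^6$ of weight $10$.

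All wires into a control node have a common weight $a$, and we give the node the threshold $a-\frac14$. The only exception is the gate node of an AND gate with two distinct inputs, which we call an *AND node*. Its threshold is $4-\frac14$.

A control node is *triggered* by $S$ if it has a wire from $S$, or two such wires if it is an AND node. Let $\mathrm{next}_\sigma(S)$ consist of the triggered control nodes in $N_\sigma$, together with $g$ and $q$ if $\sigma=-$.

In Section 4.3 we add the remaining nodes, called *signal nodes*. No wire goes from a signal node to a control node. Including reverse weights, they add at most $204$ (in absolute units) to the incoming weight of each control node, and at most $204$ to its outgoing weight.

▶ **Lemma 4.2.** *At any time $t\ge t_0$, the non-signal nodes of every $\sigma$-reply to $S$ form the set $\mathrm{next}_\sigma(S)$.*

**Proof.** A triggered node has $m(S,v)\ge\theta(v)+\Lambda/4$, so Lemma 3.2(2) applies. For an untriggered node, the following bounds hold in units of $\Lambda$. They include reverse weights and ignore signal nodes.

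| Node $v$ | $m(S,v)$ at most | $\mathrm{out}(v)$ at most | $\theta(v)$ |
|---|---|---|---|
| AND node | 2 | 3 | 3.75 |
| other gate node, or $y_i^1$ | 0 | 3 | 1.75 |
| repeater | 0 | 4 | 2.75 |
| $y_i^2$ or $y_i^7$ | 0 | 5 | 2.75 |
| $y_i^3$ | 0 | 9 | 4.75 |
| $y_i^4$ | 0 | 16 | 8.75 |
| $y_i^5$ | 10 | 10 | 15.75 |
| $y_i^6$ | 3 | 13 | 9.75 |

In every row, $m(S,v)+\frac12\mathrm{out}(v)$ is at least $\Lambda/4=500$ below the threshold. Signal nodes add at most $204+102$ to this quantity. Hence Lemma 3.2(3) applies. ◀

We now follow the net along a run of $+$ signs. For a state $x$, define

$$C(x,0)=\{g,q\}\cup\{y_i^6\mid i\in\mathrm{code}(x)\},\qquad C(x,r+1)=\mathrm{next}_+(C(x,r))\quad(0\le r<L).$$

Then $C(x,1)=\{y_i^7\mid i\in\mathrm{code}(x)\}$, and the circuit is evaluated layer by layer. The gate node and the repeater of a gate in layer $\ell$ can appear only at $r=2\ell+2$ and $r=2\ell+3$, respectively. They do appear exactly when the gate has value $1$. Consequently:

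- The payoff repeaters can appear only at $r=r_*-1$, and $1+\pi(x)$ of them do.
- We have $y_i^5\in C(x,r)$ if and only if $r=r_j$ and $i\in\mathrm{code}(x_j)$ for some $j$.
- Let $c_0=y_0^6$ and $c_1=y_0^7$, and let $c_2,\dots,c_L$ be the successive gate nodes and repeaters of the clock path. Then $c_r\in C(x,r')$ if and only if $r=r'$.

A minus sign therefore restarts the computation, loads a successor state, or erases the computation:

$$\mathrm{next}_-(C(x,r))=\begin{cases}C(x^0,0)&\text{if }r=0,\\ C(x_j,0)&\text{if }r=r_j,\\ \{g,q\}&\text{otherwise.}\end{cases}\tag{8}$$

### 4.3 Signal Nodes

We return to absolute units. Let $(\kappa_1,\dots,\kappa_5)=(0,0,4,4,2)$, and define

$$\mathrm{clip}(A)=\max(A,0)-\max(A-4,0).$$

For $|a|\le2$ we have

$$\mathrm{clip}(2+a)=2+a,\qquad \mathrm{clip}(\kappa_j+a)=\kappa_j+\tau_j(a).\tag{9}$$

The signal nodes are $z_0\in N_-$ and $z_1,\dots,z_L\in N_+$. For $1\le r\le L$ and $1\le j\le5$, add the following wires.

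- *Signal wires:* $z_{r-1}\to z_r$, $z_{r_j}\to z_0$ and $q\to z_0$, each of weight $4$.
- *Enabling wires:* $c_{r-1}\to z_r$ and $y_0^5\to z_0$ of weight $200$, and $g\to z_0$ of weight $202$.
- *Offset wires:* $c_{r_j}\to z_0$ of weight $\kappa_j$, and a wire of weight $1$ from each payoff repeater to $z_{r_*}$.

These wires respect the bound $204$ used above. For $0\le r\le L$, put $a_r=\rho\bigl(2[r<L]+\sum_j\kappa_j[r=r_j]\bigr)$. The thresholds are

$$\theta(z_0)=204+a_0,\qquad\theta(z_r)=202+a_r+[r=r_*]\quad(1\le r\le L).$$

This completes the net.

A signal node $z$ is *enabled* by $S$ if it has an enabling wire from $S$. If it is not enabled, then $m(S,z)\le38$. In all cases $\mathrm{out}(z)\le234$. (Both bounds come from $z_0$.) Since $38+117<201$, Lemma 3.2(3) shows that a reply at time $t\ge t_0$ contains only enabled signal nodes.

Define

$$\Delta_t(x,r)=\partial_{z_r}G_t(C(x,r)),\qquad\psi_t(x,r)=\Delta_t(x,r)-a_r+\pi(x)[r=r_*].$$

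▶ **Lemma 4.3.** *For $t\ge t_0$, all states $x$, and $0\le r\le L$,*

$$\begin{aligned}\Delta_{t+1}(x,r)&=\lambda\Delta_t(x,r)+\lambda[r<L]\,\mathrm{clip}\bigl(2+\psi_t(x,r+1)\bigr)+\lambda\sum_j[r=r_j]\,\mathrm{clip}\bigl(\kappa_j+\psi_t(x_j,0)\bigr),\\ Q_{t+1}&=\lambda Q_t+\lambda\,\mathrm{clip}\bigl(2+\psi_t(x^0,0)\bigr).\end{aligned}\tag{10}$$

**Proof.** We compare the maxima in (2) for $S=C(x,r)$ and $S=C(x,r)\cup\{z_r\}$. By Lemma 4.2, the replies to both sets have the same non-signal part.

The weight from $z_r$ to that part is zero. Indeed, the only weights from signal nodes to non-signal nodes go from $z_0$ to $y_0^5$ and the $c_{r_j}$, and from $z_1$ to $c_0$. The nodes $y_0^5$ and $c_{r_j}$ are in neither $C(x,1)$ nor $C(x^0,0)$. The node $c_0$ is in neither $C(x,2)$ nor $\{g,q\}$.

Let $\sigma=+$. If $r=L$, no signal node in $N_+$ is enabled, and the two maxima agree. If $r<L$, the only such node is $z_{r+1}$. When $z_r\in S$, including it in the reply gains

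$$A=4+200+(1+\pi(x))[r+1=r_*]-\theta(z_{r+1})+\Delta_t(x,r+1)=2+\psi_t(x,r+1).$$

When $z_r\notin S$, the gain is $A-4$. The maxima thus differ by $\mathrm{clip}(A)$.

Let $\sigma=-$. The only signal node available is $z_0$. If $r$ is none of the $r_j$, then $m(z_r,z_0)=0$, and the maxima agree. If $r=r_j$, then by (8) the gain from including $z_0$ when $z_r\in S$ is

$$A=4+200+\kappa_j-\theta(z_0)+\Delta_t(x_j,0)=\kappa_j+\psi_t(x_j,0).$$

Again the maxima differ by $\mathrm{clip}(A)$. This proves the first equation.

For the second, compare $S=\{g\}$ with $S=\{g,q\}$. Both $(+)$-replies are empty. Both $(-)$-replies have non-signal part $C(x^0,0)$. Including $z_0$ gains $4+202-\theta(z_0)+\Delta_t(x^0,0)=2+\psi_t(x^0,0)$ if $q\in S$, and four less otherwise. ◀

▶ **Lemma 4.4.** *For $t\ge t_0$, we have $|Q_t-2\rho-\rho\varphi(x^0)|\le120\,(5/6)^{t-t_0}$.*

**Proof.** We first find a fixed point of (10). Define $\psi^*$ by downward recursion on $r$:

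$$\psi^*(x,r)=\pi(x)[r=r_*]+\rho[r<L]\,\psi^*(x,r+1)+\rho\sum_j[r=r_j]\,\tau_j(\varphi(x_j)).$$

Unrolling the recursion and using (7) gives $\psi^*(x,0)=\varphi(x)$. It also gives $|\psi^*|\le1+\sum_{e\ge1}\rho^e\le2$. Put

$$\Delta^*(x,r)=\psi^*(x,r)+a_r-\pi(x)[r=r_*],\qquad Q^*=\rho\bigl(2+\varphi(x^0)\bigr).$$

By (9), each of these numbers equals $\rho$ times the sum of the clip terms in its equation, evaluated at $\psi^*$. Since $\rho=\lambda/(1-\lambda)$, they form a fixed point. They all lie in $[0,4]$.

Next, give scale $4$ to the coordinates $\Delta(x,r_j)$ for $1\le j\le5$, and scale $3$ to all other coordinates, including $Q$. Let $\epsilon_t$ be the largest ratio of a coordinate's distance from the fixed point to its scale. By Lemma 3.2, all coordinates at time $t_0$ lie in $[-1,118]$. Hence $\epsilon_{t_0}\le40$.

The function clip is 1-Lipschitz, and $\lambda\le\frac13$. A coordinate of scale $3$ depends on itself and on one other coordinate, so its next error is at most $\frac13(3+4)\epsilon_t$. A coordinate of scale $4$ depends on itself and on at most two others. These have scale $3$, because the $r_j$ are positive and even. Its next error is thus at most $\frac13(4+3+3)\epsilon_t$.

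It follows that $\epsilon_{t+1}\le\frac56\epsilon_t$, which proves the lemma. ◀

▶ **Theorem 4.5.** *Fix a rational $\gamma\in(0,1]$. Given a game of height $h$ whose circuit has size $Z$ and depth $D\ge1$, we can construct in polynomial time three team scenarios, a worker $w$, and an integer*

$$T_0=O\bigl(D(h+1)+\log Z\bigr)$$

*with the following property. Let $T\ge T_0$, where $T=\infty$ is allowed if $\gamma<1$. If the game has value true, then every minimizer of $V_T$ contains $w$. Otherwise, no minimizer contains $w$.*

**Proof.** Both $|N|$ and $B$ are polynomial in $Z$, and the data have a common denominator depending only on $\gamma$. Lemma 3.1 therefore produces the instance in polynomial time. Since $L=O(D)$, we can choose $T_0>t_0$ of the stated order such that

$$120\,(5/6)^{T_0-1-t_0}<\rho^{(L+1)(h+1)+1}.$$

By Lemmas 4.1 and 4.4, for $T\ge T_0$ the number $Q_{T-1}-2\rho$ is positive if the game has value true and negative otherwise. Lemmas 3.3 and 3.1 finish the proof. For $T=\infty$, the marginal bounds of Lemma 3.2 pass to the limit, and $Q_\infty-2\rho=\rho\varphi(x^0)$, so the same argument applies. ◀

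## 5 Hardness of Repeated Reassignment

We use the Exponential Time Hypothesis [7] in the form that 3-SAT with $\nu$ variables cannot be decided in $2^{o(\nu)}$ times polynomial time.

▶ **Theorem 5.1.** *Fix a rational $\gamma\in(0,1]$. Consider the decision version of the repeated submodular reassignment problem with three equally likely team scenarios.*

1. *It is PSPACE-complete if $T$ is given in unary.*
2. *It is EXPTIME-complete if $T$ is given in binary. If $\gamma<1$, it is also EXPTIME-complete for $T=\infty$.*
3. *Under the Exponential Time Hypothesis, it cannot be solved in $2^{o(T)}n^{O(1)}$ time.*

*The lower bounds also apply to finding an arbitrary minimizer of $V_T$.*

**Proof.** Membership is Proposition 2.2(3).

For (1), deciding quantified 3-CNF formulas is PSPACE-complete [13]. Lemma 2.3(2) and Theorem 4.5 turn a formula with $\nu$ variables into an instance with $n=\nu^{O(1)}$ and $T=T_0=O(\nu)$. The same reduction with only existential quantifiers proves (3).

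For (2), use Lemma 2.3(1) and Theorem 4.5. The integer $T_0$ has polynomially many bits.

In all these instances the minimizers agree on $w$, so any one of them reveals the answer. ◀

▶ **Corollary 5.2.** *In each case of Theorem 5.1(2), there is an $\varepsilon>0$ such that no deterministic algorithm finds an optimal initial assignment in $O(2^{\ell^\varepsilon})$ time on all inputs of length $\ell$.*

**Proof.** By the time hierarchy theorem, some language in EXPTIME cannot be decided in $O(2^{\nu})$ time on inputs of length $\nu$. It reduces to instances of length at most $\nu^c$, for some constant $c$ and all large $\nu$. Take $\varepsilon=1/(2c)$. ◀

## 6 Concluding Remarks

Since $V_T$ is submodular, the difficulty lies in evaluating it. By (5), the two values $V_T(\Phi_0(\{g\}))$ and $V_T(\Phi_0(\{g,q\}))$ determine $Q_T$. The value oracle, which is a single minimum cut computation for $T=1$ [8, Section 3.2], is therefore PSPACE-hard to implement for unary $T$.

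The one-day algorithm still gives a 2-approximate policy. Let $X^*$ minimize $V_1$. Start from $X^*$, and in scenario $i$ always use a fixed member of $\mathcal L_i$ nearest to $X^*$. By the triangle inequality through $X^*$, the expected cost of each day is at most $2\min V_1$. Every policy pays at least $\min V_1$ per day in expectation.

The gap guaranteed by our reduction is exponentially small in the height of the game, so it does not exclude an approximation scheme. Whether the factor $2$ can be improved in polynomial time remains open.
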